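# Counting Consistent Lists of Markov Blankets

Claude

*Autonomous unpublished manuscript*

## Abstract

Many algorithms for learning a Bayesian network (BN) begin by finding the Markov blanket (MB) of every variable. We determine how many outcomes this step can have. The number of lists of MBs that are consistent with some BN on $n$ variables, which is the number of moral graphs, is $2^{n^2/4+O(n\log^3 n)}$. To leading order in the exponent, this is the square root of the number of BN structures. More generally, $k\le n/2$ target variables have $2^{k(n-k)+O(k\log^3 n)}$ consistent lists. Hidden variables do not change these numbers, whereas feedback raises the constant $1/4$ to exactly $7/20$.

## 1. INTRODUCTION

The *Markov blanket* (MB) of a variable is a minimal set of other variables given which it is independent of all the rest (Pearl 1988). A common strategy for learning a Bayesian network (BN) is to find the MB of each variable and then assemble a network that agrees with all of them (Margaritis and Thrun 1999; Pellet and Elisseeff 2008). One motivation is that MBs should have fewer possibilities than networks do.

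Visweswaran and Cooper (2014) examined this motivation for one target variable. They counted its MB structures, which include arcs, and observed that BN structures outnumber them by a factor that appears exponential in the number $n$ of variables. Both numbers are nevertheless $2^{(1/2+o(1))n^2}$. Li, Korb and Allison (2021) counted the MB structures of one target that are polytrees.

With several targets, the MBs constrain one another. The list of all $n$ MBs is consistent with a BN exactly when it forms a *moral graph* (Li, Korb and Allison 2019), and recognizing moral graphs is NP-complete (Verma and Pearl 1993). Chordal graphs are moral, and there are $2^{n^2/4+O(n)}$ of them (Bender, Richmond and Wormald 1985). We know of no earlier upper bound for moral graphs with a leading constant below the trivial $1/2$.

We prove that the constant is $1/4$, and we obtain the corresponding formula for any number of targets. We also show that the constant is $7/20$ when directed cycles are allowed. For this purpose we determine, for every $\lambda>0$, the growth rate of the number of graphs that are unions of $\lambda n$ cliques. Bollobás and Brightwell (2006) studied the related problem in which the size of the cliques is prescribed instead of their number.

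Sections 2 and 3 give definitions. Section 4 counts consistent lists, and Section 5 treats feedback. Section 6 compares the resulting spaces and describes a typical moral graph. Section 7 summarizes.

## 2. BAYESIAN NETWORKS

A BN structure is a directed acyclic graph (DAG) on the labeled nodes $[n]=\{1,\dots,n\}$. The *family* $F_v$ of a node $v$ consists of $v$ and its parents. Every DAG has a topological order, in which each node is the last member of its family. Hence the number $BN(n)$ of DAGs satisfies

$$2^{\binom n2}\le BN(n)\le n!\,2^{\binom n2}.$$

A *clique* of an undirected graph is a possibly empty set of pairwise adjacent nodes. We write $G[K]$ for the subgraph of $G$ induced by $K$, and $\log$ for the logarithm to base 2.

## 3. MARKOV BLANKETS

In a DAG, the MB of $v$ is the set of its parents, its children and the other parents of its children. Thus two nodes are in each other's MBs exactly when some family contains both. Joining all such pairs gives the *moral graph*. We treat MBs as sets, because the MB structures of all the targets, with their arcs, would simply specify the DAG.

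Fix $k$ target nodes. A list of $k$ sets is *consistent* if some DAG on $[n]$ has these sets as the MBs of the targets. Let $M(n,k)$ be the number of consistent lists. Then $M(n)=M(n,n)$ is the number of moral graphs.

For example, the 25 DAGs on three nodes give $M(3)=8$ lists. The 543 DAGs on four nodes give $M(4)=61$. The three missing graphs are the four-cycles, which fail because a childless node must have a clique as its MB.

If a DAG also has hidden nodes, two observed nodes are in each other's MBs when the remaining observed nodes do not d-separate them. The following observation is close to the description of MBs by districts in Richardson (2003).

**Proposition 1.** *The MBs of the observed nodes form a moral graph on those nodes. Hence allowing hidden nodes does not change $M(n,k)$.*

*Proof.* A set $Z$ d-separates $u$ and $w$ exactly when it separates them in the moral graph of the DAG restricted to $Z\cup\{u,w\}$ and its ancestors (Lauritzen, Dawid et al. 1990). Delete all hidden nodes that have no observed descendant. Then $u$ and $w$ are in each other's MBs exactly when the moral graph joins them by a path whose interior nodes are hidden.

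Link two families if they share a hidden node, and call the connected components *groups*. The condition now says that $u$ and $w$ both occur in one group.

In a topological order, the last node $v$ occurring in a group has its own family in that group. Different groups therefore have different last nodes. Moreover, $v$ is observed, since otherwise a child of $v$ would also occur in the group. Give $v$ all the other observed nodes of its group as parents. The resulting DAG on the observed nodes has the required MBs. ∎

## 4. COUNTING CONSISTENT LISTS OF MARKOV BLANKETS

**Theorem 1.** *Let $n\ge2$, $1\le k\le n$ and $r=\min(k,\lfloor n/2\rfloor)$. Then*

$$r(n-r)\;\le\;\log M(n,k)\;\le\;r(n-r)+O(r\log^3 n), \tag{1}$$

*where the implied constant is absolute. In particular,*

$$M(n)=2^{\,n^2/4+O(n\log^3 n)}. \tag{2}$$

The lower bound is immediate. Choose $r$ targets and give each an arbitrary set of parents among the other $n-r$ nodes, with no further arcs. The MBs of these targets are their parent sets.

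For the upper bound we need a short description of a moral graph. Listing its adjacencies takes about $n^2/2$ bits, and so does listing its families. We combine the two descriptions, switching from one to the other at a different time for each node.

For $a,b\ge1$, call a graph on $[a+b]$ an *$(a,b)$-graph* if it is the union of an arbitrary graph on $[a]$ and cliques $F_t\subseteq[t]$ for $t=a+1,\dots,a+b$.

**Lemma 1.** *Let $N=a+b$ and $\ell=\lceil\log(N+1)\rceil$. The logarithm of the number of $(a,b)$-graphs is at most*

$$\binom a2+\binom b2+2N\ell^3. \tag{3}$$

*Proof.* Fix such a graph $G$ and its cliques $F_t$. We let the time $t$ decrease from $N$ to $a$, and we maintain a set $E_t$ of known edges, starting with $E_N=\emptyset$. For $w\le t$, define

$$\Gamma_t(w)=\{u: w<u\le t,\ wu\in E_t\},\qquad s_t(w)=t-a-|\Gamma_t(w)|.$$

Call $w$ *active* at time $t$ if $s_t(w)>0$. For $t>a$, let $A_t$ be the set of members of $F_t$ that are active at time $t$. Form $E_{t-1}$ by adding all pairs in $A_t$ to $E_t$. Every pair added is an edge of $G$.

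For $w\in A_t$, let $J_t(w)=\{u\in A_t:u>w\}\setminus\Gamma_t(w)$, and let $J_t(w)=\emptyset$ for other nodes. If $w<t$, then $\Gamma_{t-1}(w)=(\Gamma_t(w)\cup J_t(w))\setminus\{t\}$. Therefore

$$s_{t-1}(w)\le s_t(w)-|J_t(w)|. \tag{4}$$

In particular, an inactive node stays inactive as $t$ decreases.

A node $w>a$ is active at all times $t\ge w$, because $s_t(w)\ge w-a$. A node $w\le a$ is inactive at time $a$. For such a node, let $\tau(w)$ be the largest time at which it is inactive.

The description of $G$ has two parts.

*The first part gives $A_N,\dots,A_{a+1}$, in that order.* When reading $A_t$, the decoder already knows $E_t$. A node name or an end marker takes $\ell$ bits. If $A_t$ is empty, write an end marker.

Otherwise let the *pivot* $w$ be the smallest member of $A_t$ with

$$\ell\,|J_t(w)|<s_t(w).$$

The largest member of $A_t$ satisfies this inequality, so the pivot exists. Call the members smaller than the pivot *skipped*, and let $e_t$ be their number. Write:

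1. the skipped nodes, the pivot and an end marker;
2. the members of $J_t(w)$ and an end marker;
3. one bit for each node of $\Gamma_t(w)$, stating whether it is in $A_t$.

This determines $A_t$. The number of bits is

$$\ell(e_t+3)+\ell|J_t(w)|+t-a-s_t(w)\le \ell(e_t+3)+(t-a-1).$$

The right side, with $e_t=0$, also covers the empty case.

By Equation 4, the value $s_t(u)$ never increases as $t$ decreases, and each skip of $u$ multiplies it by at most $1-1/\ell$. It lies between $1$ and $N$ whenever $u$ is skipped. Thus each node is skipped at most $1+\ell\ln N\le\ell^2$ times, where we used $\ell\ge2$. Hence $\sum_t e_t\le N\ell^2$, and the first part has length at most

$$N\ell^3+3b\ell+\binom b2\le\binom b2+2N\ell^3.$$

*The second part gives some adjacencies.* The decoder now knows every $E_t$ and every $\tau(w)$. For each $w\le a$, and each $u$ with $w<u\le\tau(w)$ and $u\notin\Gamma_{\tau(w)}(w)$, write one bit stating whether $wu$ is an edge.

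Since $w$ is inactive at time $\tau(w)$, we have $|\Gamma_{\tau(w)}(w)|\ge\tau(w)-a$. Node $w$ therefore uses at most

$$(\tau(w)-w)-(\tau(w)-a)=a-w$$

bits. The second part has length at most $\binom a2$.

*The two parts determine $G$.* Consider a pair $w<u$. If $w\le a$ and $u\le\tau(w)$, the pair is either a known edge or is recorded in the second part. In every other case, $u>a$ and both nodes are active at all times $t\ge u$. The pair is then an edge exactly when some $F_t$ with $t\ge u$ contains it, which happens exactly when some $A_t$ contains it.

The decoder can tell where a description ends, so the descriptions form a prefix-free code. The bound on their length proves the lemma. ∎

*Proof of the upper bound in Theorem 1.* Suppose first that $k>n/2$. After renumbering in a topological order, a moral graph is an $(r,n-r)$-graph. There are $n!$ orders, and $\binom r2+\binom{n-r}2\le r(n-r)$ for $r=\lfloor n/2\rfloor$. Since $M(n,k)\le M(n)$, Lemma 1 gives Equation 1.

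Now suppose that $k\le n/2$. Given a DAG and a topological order, let $W$ consist of the $k$ targets and the last $k$ non-targets. The last $k$ nodes of the whole order all belong to $W$. The family of any earlier node meets $W$ only within the first $k$ nodes of $W$. Consequently, the moral graph restricted to $W$ and renumbered in order is a $(k,k)$-graph.

The list of MBs is determined by three items. The first is the ordered set $W$, which has at most $n^{2k}$ possibilities. The second is this $(k,k)$-graph. The third consists of the $k(n-2k)$ adjacencies between targets and nodes outside $W$. Thus

$$\log M(n,k)\le 2k\log n+k(k-1)+O(k\log^3n)+k(n-2k),$$

which gives Equation 1. ∎

## 5. COUNTING LISTS OF MARKOV BLANKETS WITH FEEDBACK

Linear models with feedback are represented by directed graphs that may have cycles, including cycles of length two (Spirtes 1995). Families and moral graphs are defined as before. Let $M^{\circ}(n)$ be the number of moral graphs of such directed graphs on $[n]$.

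Let $C(n,m)$ be the number of graphs on $[n]$ whose edges can be covered by $m$ cliques. Equivalently, these graphs have intersection number at most $m$ (Erdős, Goodman and Pósa 1966).

**Theorem 2.** *Fix $\lambda>0$ and let $q=\lceil3\lambda\rceil+1$. Then*

$$C(n,\lfloor\lambda n\rfloor)=2^{(\phi(\lambda)+o(1))n^2},\qquad 
\phi(\lambda)=\frac{q-1}{2q}-\frac{3(q-1-2\lambda)^2}{2q(q^2-1)}. \tag{5}$$

*Moreover,*

$$M^{\circ}(n)=2^{(7/20+o(1))n^2}. \tag{6}$$

We first confine the cliques, approximately, to sets that are cheap to describe. This idea goes back to Kleitman and Winston (1982), and counting graphs by regularity goes back to Erdős, Frankl and Rödl (1986).

A *sketch* of a graph $G$ with cliques $F_1,\dots,F_m$ consists of node sets $K_1,\dots,K_m$, the graphs $G[K_i]$ and the sets $F_i\setminus K_i$.

**Lemma 2.** *Fix $\lambda,\delta>0$. For large $n$ and $m\le\lambda n$, there is a collection of at most $2^{\delta n^2}$ sketches that contains a sketch of every graph on $[n]$ with every choice of $m$ cliques.*

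*Proof.* Two disjoint node sets are *$\varepsilon$-regular* if passing to subsets of relative size at least $\varepsilon$ changes the edge density between them by at most $\varepsilon$. By Szemerédi (1978), there is $L_0=L_0(\varepsilon)$ such that every large graph has a partition with the following properties. It has $L$ parts, where $1/\varepsilon\le L\le L_0$; their sizes differ by at most one; and at most $\varepsilon L^2$ pairs of parts are not $\varepsilon$-regular.

Let $K_i$ be the union of the parts $X$ with $|F_i\cap X|\ge\varepsilon|X|$. Then $|F_i\setminus K_i|\le\varepsilon n$. Since $F_i$ is a clique, a regular pair of parts in $K_i$ has density at least $1-\varepsilon$.

Consider the nonadjacent pairs of nodes that lie in some $K_i$. At most $2\varepsilon n^2$ are within parts, at most $4\varepsilon n^2$ are in irregular pairs, and at most $\varepsilon n^2$ are in regular pairs. The sketch is determined by the partition, the parts of each $K_i$, the sets $F_i\setminus K_i$ and these nonadjacent pairs. The number of possibilities is at most

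$$L_0^n\,2^{L_0m}\binom{n}{\le\varepsilon n}^{m}\binom{n^2}{\le7\varepsilon n^2}.$$

This is at most $2^{\delta n^2}$ for sufficiently small $\varepsilon$ and large $n$. ∎

*Proof of Theorem 2.* Put

$$p=\frac{6(q-1-2\lambda)}{q(q^2-1)},\qquad \theta=\frac1q+\frac{p(q-1)}2,\qquad c_j=\max(\theta-pj,0)\quad(j\ge0).$$

The choice of $q$ gives $\frac2{q(q+1)}\le p<\frac2{q(q-1)}$, so $c_j>0$ exactly when $j<q$. Direct summation gives

$$\sum_jc_j=1,\qquad\sum_j jc_j=\lambda,\qquad\sum_{i<j}c_ic_j=\phi(\lambda).$$

*The lower bound in Equation 5.* Take disjoint classes $D_0,\dots,D_{q-1}$ with $|D_j|=\lfloor c_jn\rfloor$. Let $H$ be any graph whose edges join different classes. For $u\in D_j$ and $i<j$, let $Q(u,i)$ consist of $u$ and its $H$-neighbors in $D_i$.

There are at most $\lambda n$ such sets. Making each a clique produces a graph whose edges between classes are exactly those of $H$. This gives $2^{(\phi(\lambda)+o(1))n^2}$ different graphs.

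*An auxiliary inequality.* For $r\ge0$, let $V(r)$ be the supremum of

$$\sum_{i<j}x_ix_j-p\sum_j jx_j$$

over finitely supported nonnegative sequences $x_0,x_1,\dots$ with sum $r$. When $r=1$, this expression equals

$$\tfrac12-\theta-\sum_j\left(\tfrac12x_j^2+(pj-\theta)x_j\right).$$

Each summand is minimized at $x_j=c_j$, so $V(1)=\phi(\lambda)-p\lambda$.

Writing $x_j=rz_j$ with $\sum z_j=1$ shows that $V$ is a supremum of convex functions of $r$. Thus $V$ is convex. It is also nonnegative with $V(0)=0$, and hence nondecreasing. Placing a term $y$ in front of a sequence with sum $r-y$ shows that

$$V(r)-V(r-y)\ge(y-p)(r-y)\qquad(0\le y\le r).$$

It follows that, for $y>p$ and $0\le x\le\min(y,r)$,

$$(1-p/y)\,x\,(r-y)\le V(r)-V(r-x). \tag{7}$$

Indeed, if $y\le r$, convexity makes the right side at least $(x/y)(V(r)-V(r-y))$. If $y>r$, the left side is at most zero.

*The upper bound in Equation 5.* Let $G$ be the union of $m=\lfloor\lambda n\rfloor$ cliques $F_i$, and fix its sketch from Lemma 2. Call a pair of nodes *free* if no $K_i$ contains it. The sketch gives the adjacency of every pair that is not free.

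For any node set $U$, the sketch and the sets $F_i\cap K_i\cap U$ determine $G[U]$. Hence, given the sketch and $U$, the graph is determined by

$$\sum_i|K_i\cap U|+\#\{\text{free pairs not contained in }U\} \tag{8}$$

bits. Choose $\xi$ uniformly in $(0,1)$, and let $U$ consist of the nodes that lie in no $K_i$ of size greater than $pn/\xi$. A nonempty $K_i$ meets $U$ with probability at most $pn/|K_i|$. The first term of Equation 8 therefore has expectation at most $p\lambda n^2$.

For the second term, list the sets of size greater than $pn$ as $K_1,K_2,\dots$, in nonincreasing order of size. Define

$$Y_j=K_j\setminus\bigcup_{i<j}K_i,\quad x_j=\frac{|Y_j|}n,\quad y_j=\frac{|K_j|}n,\quad r_j=1-\sum_{i<j}x_i,\quad g_j=1-\frac p{y_j}.$$

A node of $Y_j$ is outside $U$ with probability $g_j$, and a node in no $Y_j$ is always in $U$. These events are nested. The probability that a pair is not contained in $U$, which we call its *weight*, is therefore the larger of the probabilities for its two nodes.

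Pairs inside a single $Y_j$ are not free. All the remaining pairs have total weight $n^2\sum_jg_jx_j(r_j-x_j)$. Among them, the $n^2x_j(y_j-x_j)$ pairs between $Y_j$ and $K_j\setminus Y_j$ are not free and have weight at least $g_j$ each. These sets of pairs are disjoint for different $j$. By Equation 7, the free pairs have total weight at most

$$n^2\sum_jg_jx_j(r_j-y_j)\le n^2\sum_j\bigl(V(r_j)-V(r_j-x_j)\bigr)\le n^2V(1).$$

Thus some $U$, depending only on the sketch, makes Equation 8 at most $(p\lambda+V(1))n^2=\phi(\lambda)n^2$. Summing over sketches and letting $\delta$ tend to zero proves Equation 5.

*Equation 6.* We have $M^\circ(n)\le C(n,n)$ and $\phi(1)=7/20$. For the lower bound, let $h=\lfloor n/10\rfloor$ and use the construction above with classes $D_0,D_1,D_2,D_3$ of sizes $4h,3h,2h,h$. Assign the sets $Q(u,i)$ to distinct nodes, independently of $H$, as follows:

- the $4h$ sets $Q(u,0)$ with $u\in D_1\cup D_3$ go to the nodes of $D_0$;
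- the $3h$ sets $Q(u,1)$ with $u\in D_2\cup D_3$ go to the nodes of $D_1$;
- each $u\in D_2$ receives $Q(u,0)$, and each $u\in D_3$ receives $Q(u,2)$.

If $v$ receives $Q(u,i)$, give it the family $Q(u,i)\cup\{v\}$. Either $v=u$ or $v\in D_i$, so the only edge between classes that this can add to $H$ is $uv$. The moral graph therefore agrees with $H$ on the $35h^2$ pairs between classes, apart from at most $10h$ fixed pairs. Hence $M^\circ(n)\ge2^{35h^2-10h}$. ∎

## 6. A COMPARISON OF THE NUMBERS OF NETWORKS AND LISTS OF MARKOV BLANKETS

Table 1 collects the results. A list is *symmetric* if, for any two targets, each belongs to the other's set or neither does. The entry for one target holds because its number of MB structures lies between $BN(n-1)$ and $BN(n)$.

**Table 1:** Each space has $2^{(c+o(1))n^2}$ members.

| Space | $c$ |
|---|---|
| BN structures | $1/2$ |
| MB structures of one target, with arcs | $1/2$ |
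| Symmetric lists for all targets | $1/2$ |
| Consistent lists for all targets, with feedback | $7/20$ |
| Consistent lists for $\kappa n$ targets, $1/2\le\kappa\le1$ | $1/4$ |
| Symmetric lists for $\kappa n$ targets | $\kappa-\kappa^2/2$ |
| Consistent lists for $\kappa n$ targets, $\kappa\le1/2$ | $\kappa-\kappa^2$ |

Thus enforcing symmetry, as is commonly done with learned MBs, leaves about the square of the number of consistent lists. Also, almost every list that can arise with feedback is inconsistent with every DAG, even one with hidden nodes.

Moral and chordal graphs have the same leading constant. The next result shows that almost no moral graph is chordal, and that the error term in Equation 2 is optimal up to a factor $O(\log^2n)$.

**Proposition 2.** $\log M(n)\ge \frac14n^2+\frac14n\log n-O(n)$.

*Proof.* Let $n$ be large and $h=\lfloor\sqrt n\rfloor$. Partition the nodes into $A$, $Z=\{z_1,\dots,z_h\}$, $P=\{p_1,\dots,p_h\}$ and $R$, with $|A\cup Z|=\lfloor n/2\rfloor$. Include the arcs $p_i\to z_i$ and arbitrary arcs from $A$ to $P\cup R$.

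For each $v\in R$, choose a subset $S$ of $Z$. Make an initial segment of $S$ parents of $v$, and make the rest children of $v$. There are $\sum_S(|S|+1)=2^h(1+h/2)$ choices. The graph is acyclic: order $A$, then $P$, then $Z$, and insert each $v$ between its parents and its children.

Every arc joins $A\cup Z$ with $P\cup R$, so two parents of one child are on the same side. The edges of the moral graph between the sides are thus exactly the arcs. Furthermore, $v\in R$ is adjacent to $p_i$ exactly when $v\to z_i$. The moral graph therefore determines all the choices, and

$$M(n)\ge2^{\lfloor n^2/4\rfloor-h^2}(1+h/2)^{\lceil n/2\rceil-h}.$$

Taking logarithms gives the claim. ∎

Theorem 1 also determines the size of the largest clique in a typical moral graph.

**Theorem 3.** *For every $0<\varepsilon<1/2$, all but a fraction $2^{-\Omega(n^2)}$ of the moral graphs on $[n]$ have a largest clique of size between $(1/2-\varepsilon)n$ and $(1/2+\varepsilon)n$.*

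*Proof.* Put $\gamma=\varepsilon/10$. Suppose that a set $K$ with $|K|\ge(1/2+\gamma)n$ and the graph $G[K]$ are given. The MBs of the nodes outside $K$ determine the rest of $G$. By Theorem 1, there are at most

$$2^{(1/4-\gamma^2+o(1))n^2} \tag{9}$$

possibilities. Summing over at most $2^n$ sets $K$ handles the graphs whose largest clique is too large.

Now consider the graphs whose cliques all have size at most $(1/2-\varepsilon)n$. Choose a DAG for each. Fix a topological order and a sketch of the graph with its families, using $\delta=\gamma^2/2$ in Lemma 2. If some $|K_i|\ge(1/2+\gamma)n$, Equation 9 applies.

Otherwise, choose a maximal collection of disjoint nonadjacent pairs in $K_i$, say $\mu$ pairs. The other $\rho=|K_i|-2\mu$ nodes form a clique. The graph $G[K_i]$ has at most $3^\mu2^\rho$ cliques, and

$$\log(3^\mu2^\rho)\le0.8|K_i|+0.2\rho\le(1/2-\gamma)n.$$

Each family therefore has at most $2^{(1/2-\gamma)n}$ possibilities. Let $h=\lfloor2\gamma n\rfloor$. The graph is determined by the last $h$ families and the moral graph of the DAG on the first $n-h$ nodes. This leaves at most $M(n-h)\,2^{h(1/2-\gamma)n}$ possibilities, which is again bounded by Equation 9.

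Summing over orders and sketches gives at most $2^{(1/4-\gamma^2/2+o(1))n^2}$ graphs. Comparison with Equation 2 completes the proof. ∎

Large MBs therefore dominate these counts. Consistency is also a strong restriction when all MBs are small. For fixed $\Delta$, there are $n^{(\Delta/2+o(1))n}$ graphs of maximum degree at most $\Delta$. For moral graphs, the coefficient $\Delta/2$ falls to about $\sqrt\Delta$.

**Proposition 3.** *Fix an integer $d\ge1$ and let $\Delta=d(d+1)$. There are $n^{(d+o(1))n}$ moral graphs in which every MB has at most $\Delta$ members.*

*Proof.* Describe $F_1,\dots,F_n$ in order of their labels. Choose a maximal set $I_v\subseteq F_v$ that contains $v$ and contains no pair lying in a previously described family. Write $|I_v|=1+d_v$. The pairs in these sets are distinct edges, so $\sum_vd_v(d_v+1)\le\Delta n$. By convexity, $\sum_vd_v\le dn$.

Naming $I_v$ takes $d_v\log n+O(1)$ bits. Every other member of $F_v$ is an already known neighbor of a member of $I_v$, so the rest of $F_v$ takes $O(1)$ bits. This proves the upper bound.

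For the lower bound, take $L$ layers of $h=\lfloor n/L\rfloor$ nodes, and direct a union of $d$ perfect matchings from each layer to the next. Every MB has at most $d+d+d(d-1)=\Delta$ members. There are $(h!)^{d(L-1)}$ choices of matchings. At most $\Delta^{dn}$ of them give any one moral graph, since each matching uses only its edges. Letting $L$ be an arbitrarily large constant proves the claim. ∎

## 7. SUMMARY

The MBs of all $n$ variables of a BN can be described in $n^2/4+O(n\log^3n)$ bits, which is asymptotically half of what the network requires. The MBs of half of the variables already require $\lfloor n^2/4\rfloor$ bits. Hidden variables add no further lists, while feedback raises the leading constant to $7/20$. These results measure the size of the search space and do not by themselves bound the running time of a search. The second-order term of $\log M(n)$ has order between $n\log n$ and $n\log^3n$, and its exact order remains open.

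## References

Bender, E. A., L. B. Richmond and N. C. Wormald (1985). Almost all chordal graphs split. Journal of the Australian Mathematical Society, Series A **38**: 214-221.

Bollobás, B. and G. R. Brightwell (2006). How many graphs are unions of k-cliques? Journal of Graph Theory **52**: 87-107.

Erdős, P., P. Frankl and V. Rödl (1986). The asymptotic number of graphs not containing a fixed subgraph and a problem for hypergraphs having no exponent. Graphs and Combinatorics **2**: 113-121.

Erdős, P., A. W. Goodman and L. Pósa (1966). The representation of a graph by set intersections. Canadian Journal of Mathematics **18**: 106-112.

Kleitman, D. J. and K. J. Winston (1982). On the number of graphs without 4-cycles. Discrete Mathematics **41**: 167-172.

Lauritzen, S. L., A. P. Dawid, et al. (1990). Independence properties of directed Markov fields. Networks **20**: 491-505.

Li, Y., K. Korb and L. Allison (2019). The complexity of morality: Checking Markov blanket consistency with DAGs via morality. arXiv:1903.01707.

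Li, Y., K. Korb and L. Allison (2021). Markov blanket discovery using minimum message length. arXiv:2107.08140.

Margaritis, D. and S. Thrun (1999). Bayesian network induction via local neighborhoods. Advances in Neural Information Processing Systems **12**.

Pearl, J. (1988). Probabilistic Reasoning in Intelligent Systems. Morgan Kaufmann.

Pellet, J.-P. and A. Elisseeff (2008). Using Markov blankets for causal structure learning. Journal of Machine Learning Research **9**: 1295-1342.

Richardson, T. (2003). Markov properties for acyclic directed mixed graphs. Scandinavian Journal of Statistics **30**: 145-157.

Spirtes, P. (1995). Directed cyclic graphical representations of feedback models. Proceedings of the Eleventh Conference on Uncertainty in Artificial Intelligence.

Szemerédi, E. (1978). Regular partitions of graphs. Problèmes Combinatoires et Théorie des Graphes, CNRS: 399-401.

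Verma, T. and J. Pearl (1993). Deciding morality of graphs is NP-complete. Proceedings of the Ninth Conference on Uncertainty in Artificial Intelligence.

Visweswaran, S. and G. F. Cooper (2014). Counting Markov blanket structures. arXiv preprint, July 2014.
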